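\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\P{\mathbb{P}}
\def\epsilon{\varepsilon}
\newcommand{\cali}{{\cal I}}
\newcommand{\TT}{{\cal T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\Pf}{\noindent{\bf Proof}: }
\newcommand{\EndPf}{\hfill{\vrule height .9ex width .8ex depth -.1ex}\medskip}

\begin{document}
\title{Long memory and uniqueness of the path to buffer overflow
under a content-dependent drain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the free time variational problem that governs overflow of a buffer
with many sources, when the drain depends on the buffer content. The input is
a finite sum of independent Poisson session streams and a Gaussian stream,
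each with a convex covariance $\kappa$ decreasing to zero. Suppose $t\kappa(t)$
is concave for each stream, as it is for fractional Brownian motion with
$H>1/2$ and for Pareto sessions of index in $(1,2]$. We show that the problem
then has exactly one solution up to a time shift. This holds for every buffer
size and every $C^1$ drain that exceeds the mean input between the resting
level and the overflow level. We obtain a convex--concave formula for the
decay rate and, for a stable buffer, convergence of the conditioned path.
In contrast, for every such input whose covariance is bounded, positive and
$O(t^{-\beta})$ with $\beta>1$, some smooth drain has two optimal paths.
For Pareto sessions, uniqueness for all drains therefore holds exactly when
the session length has infinite variance.
\end{abstract}

\noindent{\bf keywords}
Uniqueness of variational problems, Large deviations, Buffer overflow,
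Long-range dependence, Fractional Brownian motion.

\section{Introduction}\label{s:intro}
We ask when a rare buffer overflow has only one most likely cause. The setting
is the many-sources regime, which goes back to the model of Anick, Mitra and
Sondhi \cite{ams} and its large deviations analysis by Weiss \cite{We}. Let
$A_n$ be the average of $n$ independent copies of a centered cumulative input
$A$. While the buffer is not empty, its scaled content obeys
\begin{equation}\label{e:intro}
db_n(t)=dA_n(t)-c(b_n(t))\,dt ,
\end{equation}
where $c$ is the drain rate less the mean input rate. For constant $c$,
Botvich and Duffield \cite{bd} and Courcoubetis and Weber \cite{cw} found that
in steady state
\begin{equation}\label{e:bd}
\lim_{n\to\infty}\frac1n\log\P(b_n(0)\ge B)
=-\inf_{T>0}\sup_\theta\left\{\theta(B+cT)-\log\E e^{\theta A(T)}\right\}.
\end{equation}
Mandjes and Ridder \cite{mr} and Wischik \cite{Wi} recover an optimal path
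from the optimizers in \eqref{e:bd}. For independent sources and a constant
drain, uniqueness is thus a question about one number, the time $T$.

Shwartz and Weiss \cite{SW} stressed that an optimal path predicts the course
of an overflow only if it is globally unique, and that the free terminal time
defeats the usual convexity argument. For Markov models with constant jump
rates they overcame this by stretching one optimal path to the duration of
another and then averaging. For state-dependent rates their results concern
small buffers.

Here we treat buffers of every size, and the state dependence lies in the
drain. Such drains are standard in storage theory \cite{HR}. They also describe
feedback that throttles the input; see \cite{mms} for threshold schemes with
Markov sources. Formula \eqref{e:bd} no longer applies. One must minimize the
cost $I(x)$ of an input rate $x$, subject to the condition that a solution of
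$b'=x-c(b)$ climbs from the resting level $q$ to $B$. The time is free, the
constraint is in general not convex even for a fixed time, and $I$ is
nonlocal.

Our inputs include two standard models of long-range dependent traffic:
fractional Brownian motion \cite{No}, and Poisson arrivals of heavy-tailed
sessions \cite{PM}. Suppose that the covariance $\kappa_k$ of each input stream
satisfies
\begin{equation}\label{e:LM}
t\mapsto t\,\kappa_k(t)\quad\text{is concave on }(0,\infty).
\end{equation}
This holds for fractional Brownian motion with $H>1/2$ and for Pareto sessions
of index in $(1,2]$. Our main result is that for {\em every\/} $c\in C^1[q,B]$
that is positive on $(q,B)$, the optimal path exists and is unique up to a time
shift. It is also the only solution of the Euler--Lagrange boundary value
problem. No monotonicity, convexity or smallness of $c$ is needed. The minimal
cost is the value of a convex--concave game that takes the place of
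\eqref{e:bd}, and it is a convex functional of $c$.

Long memory is what makes this true. For each of our inputs whose covariance is
bounded, positive and $O(t^{-\beta})$ with $\beta>1$, we construct a smooth
positive drain with two optimal paths. This includes the Markov case of
exponential sessions. For Pareto sessions the two results meet at index $2$,
the boundary of long-range dependence.

With Gaussian input, the same variational problem describes the escape of a
particle from a potential well under correlated noise. Bray and McKane
\cite{BM} studied it for exponential correlations. Meerson and Sasorov
\cite{MS} derived the nonlocal Euler--Lagrange equation for fractional noise,
solved it for linear $c$, and treated power laws by scaling and numerically.
For the single drain $c(y)=y(B-y)$ the equation is the one-dimensional Choquard
equation (see \S~\ref{s:assns}). Uniqueness for Choquard equations with Riesz
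kernels is the subject of the recent papers \cite{FLZ,XZZ}, and we claim no
priority for that case. We know of no earlier global uniqueness theorem for a
general nonlinear $c$ with long-memory input.

The proof refines the idea of \cite{SW}. Instead of stretching time by one
factor, we stretch it by a different factor at each buffer level. Using
position as the independent variable is classical; see \cite{HV} for its role
in large deviations. Finding convexity by interpolating in such coordinates is
reminiscent of McCann's displacement convexity \cite{Mc}. Here the quantity to
interpolate is the {\em speed\/} at each level, and \eqref{e:LM} makes the
problem convex in the speed.

We do not treat $H<1/2$, or long-memory covariances that violate \eqref{e:LM}.
Nor do we address the question left open in \cite{SW} about state-dependent
jump rates.

In \S~\ref{s:cc} we set up the variational problem, and in \S~\ref{s:assns} we
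give the assumptions and the main theorem. Section~\ref{s:exist} proves
existence for strictly positive drains, and \S~\ref{s:shape} derives a
conservation law. Uniqueness is proved in \S~\ref{s:unique} and applied to the
stochastic model in \S~\ref{s:buffer}. The counterexamples are in
\S~\ref{s:short}.

\section{The variational problem}\label{s:cc}
The input is a sum of independent streams $k=0,\dots,K$. Stream $k$ is
described by a rate $a_k$ and a measure $\nu_k$ on $(0,\infty)$ with
$\int\min(L,L^2)\,\nu_k(dL)<\infty$. Not all $\nu_k$ are zero. Put
\[
\kappa_k(t)=\int(L-t)_+\,\nu_k(dL),\qquad \kappa=\sum_k\kappa_k,\qquad
\bar a=\max_k a_k .
\]
Each $\kappa_k$ is convex on $(0,\infty)$, integrable near $0$, and decreases
to $0$. Its right derivative is $\kappa_k'(t)=-\nu_k((t,\infty))$. By P\'olya's
representation, every function with these three properties arises in this way.

Stream $0$ has $a_0=0$. Its cumulative input is a continuous centered Gaussian
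process with stationary increments and variance
$2\int_0^t(t-s)\kappa_0(s)\,ds$. For $k\ge1$, stream $k$ consists of sessions
that start at Poisson rate $\lambda_k$ and send at rate $a_k>0$. Their lengths
are independent, with a law $G_k$ of finite mean, and
$\nu_k=a_k^2\lambda_kG_k$. In both cases $\kappa_k$ is the covariance of the
input rate. Let $A(t)$, $t\in\R$, be the total centered cumulative input, with
$A(0)=0$.

Let $\psi_k(y)=(e^{a_ky}-1-a_ky)/a_k^2$ for $k\geq1$ and $\psi_0(y)=y^2/2$, so
that $\psi_k''(y)=e^{a_ky}$. For $\theta\in\TT=L^1(\R)\cap L^\infty(\R)$ write
$\Theta(s,u)=\int_s^u\theta$. The logarithmic moment generating function of
$\int\theta\,dA$ is
\begin{align}
\Lambda(\theta)&=\sum_k\iint\psi_k\bigl(\Theta(s,s+L)\bigr)\,ds\,\nu_k(dL)
\label{e:L1}\\
&=\sum_k\iint_{s<u}\kappa_k(u-s)\,e^{a_k\Theta(s,u)}\,\theta(s)\theta(u)\,ds\,du .
\label{e:L2}
\end{align}
To pass from one line to the other, note that for an interval $S$, the number
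$\psi_k(\int_S\theta)$ is the integral of
$\psi_k''(\Theta(s,u))\theta(s)\theta(u)$ over $s<u$ in $S$. The starting
points of the intervals of length $L$ that contain $s$ and $u$ have measure
$(L-(u-s))_+$. By \eqref{e:L1}, $\Lambda$ is convex. The cost of a locally
integrable input rate $x$ is
\begin{equation}\label{e:I}
I(x)=\sup\Bigl\{\int\theta x-\Lambda(\theta)~:~
\theta\text{ bounded, with compact support}\Bigr\}.
\end{equation}
It is convex and nonnegative, and $I(0)=0$.

Fix levels $q<B$ and $c\in C^1[q,B]$. A {\em crossing\/} for $x$ is a locally
absolutely continuous function $b:J\to(q,B)$ on an interval $J=(t_-,t_+)$,
possibly unbounded, such that
\begin{equation}\label{e:ode}
b'=x-c(b)\ \text{ a.e.},\qquad \lim_{t\downarrow t_-}b(t)=q,\qquad
\lim_{t\uparrow t_+}b(t)=B .
\end{equation}
A crossing need not be monotone.
\vspace{3mm}

\noindent{\bf Problem A.} Minimize $I(x)$ over all pairs $(x,b)$ in which $b$ is
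a crossing for $x$.
\vspace{3mm}

\noindent
We write $\cali$ or $\cali(c)$ for the infimum. We extend $c$ to a $C^1$
function on $\R$ with bounded derivative. For continuous $f$, the equation
$dy=df-c(y)\,dt$ then has unique solutions in both time directions. They
depend continuously on the initial data and on $f$, in the locally uniform
topology, and they obey the comparison principle. If a solution driven by $x$
is at most $q$ at one time and at least $B$ at a later time, then part of it is
a crossing.

For $\theta\in\TT$ define the tilted input rate
\begin{equation}\label{e:tilt}
x_\theta(t)=\sum_k\int x_{k,L}(t)\,\nu_k(dL),\qquad
x_{k,L}(t)=\int_{t-L}^t\psi_k'\bigl(\Theta(s,s+L)\bigr)\,ds .
\end{equation}

\begin{lemma}\label{l:tilt}
Let $\theta\in\TT$. Then $x_\theta$ is bounded and continuous. If $\theta x$ is
integrable, then $I(x)\ge\int\theta x-\Lambda(\theta)$, with equality if and
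only if $x=x_\theta$ a.e.
\end{lemma}

\Pf The first claim follows by dominated convergence from
\begin{equation}\label{e:xbound}
|x_{k,L}(t)|\le e^{\bar a\|\theta\|_1}\,L\,\min(\|\theta\|_1,L\|\theta\|_\infty).
\end{equation}
For the inequality, use $\theta1_{[-N,N]}$ in \eqref{e:I} and let $N\to\infty$.
By \eqref{e:L1}, the derivative of $\Lambda$ at $\theta$ in a direction
$\eta\in\TT$ is $\int\eta x_\theta$. Convexity of $\Lambda$ then gives equality
for $x=x_\theta$. Conversely, suppose equality holds. For bounded $\eta$ with
compact support, $\int(\theta+\epsilon\eta)x-\Lambda(\theta+\epsilon\eta)$ is
largest at $\epsilon=0$, so $\int\eta x=\int\eta x_\theta$.
\EndPf

\begin{lemma}\label{l:bounds}
Fix $M<\infty$ and consider the functions $x$ with $I(x)\le M$.
\begin{enumerate}
\item[(a)] Uniformly in $x$ and in bounded sets $U$ of measure $u$, the
integral $\int_U|x|$ tends to $0$ as $u\to0$ and is $o(u)$ as $u\to\infty$.
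\item[(b)] Each $x$ is locally square integrable, and $\int_t^{t+1}|x|\to0$ as
$|t|\to\infty$.
\item[(c)] Every sequence $x_j$ has a subsequence along which
$\int_0^tx_j\to\int_0^tx$ locally uniformly, for some $x$ with
$I(x)\le\liminf I(x_j)$.
\end{enumerate}
\end{lemma}

\Pf Take $\theta=(\lambda/u)\,{\rm sign}(x)1_U$ with $\lambda>0$. Since $\kappa$
decreases, \eqref{e:L2} gives
\[
\frac1u\int_U|x|\le\frac M\lambda+\lambda e^{\bar a\lambda}\,\frac1u\int_0^u\kappa .
\]
For (a), let $u\to\infty$ with $\lambda$ large and fixed, or let $u\to0$ with
$\lambda/u$ large and fixed. Part (c) follows from (a), the Dunford--Pettis
theorem and \eqref{e:I}. The decay in (b) follows by applying (a) to unions of
disjoint unit intervals. Finally, let $x_N$ be $x1_{[-T,T]}$ truncated at
$\pm N$. For $0<\rho\le1$, Young's inequality gives
$\Lambda(\rho x_N)\le C\rho^2\int x_N^2$, with $C$ independent of $N$. Hence
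$(\rho-C\rho^2)\int x_N^2\le M$. Take $\rho$ small and let $N\to\infty$.
\EndPf

We shall use the following consequence of (a). Suppose $I(x)<\infty$ and a
solution of $b'=x-c(b)$ has a finite limit $\ell$ as $t\to\infty$ or as
$t\to-\infty$. Then the time average of $x$ tends to $c(\ell)$, so
\begin{equation}\label{e:limit}
c(\ell)=0 .
\end{equation}

\section{Assumptions and main theorem}\label{s:assns}
\begin{assumption}\label{a:main}
\begin{itemize}\item[]
\item[{[A]}] $c\in C^1[q,B]$, and $c>0$ on $(q,B)$.
\item[{[B]}] For each $k$, the function $t\kappa_k(t)$ is concave on $(0,\infty)$.
\end{itemize}
\end{assumption}
Part [A] allows $c$ to vanish at either endpoint, to any order. It therefore
covers the passage from the bottom of a potential well to the top of a barrier.
A throttled buffer $b'=h(b)x-c(b)$, with $h$ positive and $C^1$, reduces to
\eqref{e:ode} on using $\int dy/h(y)$ as the level.

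Since $t(t\kappa_k)''=(t^2\kappa_k')'$, part [B] says that
$t^2\nu_k((t,\infty))$ is nondecreasing. For sessions, this means that
$t^2\P(L>t)$ is nondecreasing. It holds for the Pareto laws
\begin{equation}\label{e:pareto}
\P(L>t)=\min\bigl(1,(t/t_0)^{-\gamma}\bigr)\qquad\text{and}\qquad
\P(L>t)=(1+t/t_0)^{-\gamma}
\end{equation}
when $1<\gamma\le2$. It also holds for fractional Brownian motion with
$1/2<H<1$, for which $\kappa_0(t)=H(2H-1)t^{2H-2}$. Different streams may have
different rates, scales and indices.

An {\em extremal\/} is a triple $(x,b,\theta)$, where $b$ is a crossing for $x$
on $J$, the function $\theta\in\TT$ is positive and $C^1$ on $J$ and zero
elsewhere, and
\begin{equation}\label{e:EL}
x=x_\theta,\qquad \theta'=c'(b)\,\theta\ \text{ on }J,\qquad
\theta b'\to0\ \text{ at both ends of }J .
\end{equation}
These are the Euler--Lagrange equations with the free time boundary conditions.

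\begin{theorem}\label{t:main}
Under Assumption \ref{a:main}, Problem A has a solution $(x,b)$, and it is
unique up to a time shift. Up to a time shift there is also exactly one
extremal, and its first two components are this solution. The optimal crossing
is $C^1$, with $b'>0$ on $J$.
\end{theorem}

As an example, take Gaussian input, $q=0$ and $c(y)=y(B-y)$, and write
$\theta=g^2$. Then $g'/g=B/2-b$, and \eqref{e:ode} and \eqref{e:EL} give the
Choquard equation $-g''+\frac14B^2g=(\kappa(|\cdot|)*g^2)\,g$.

\section{Existence}\label{s:exist}
We begin with drains that are bounded away from zero. Part [B] is not used in
this section or the next.

\begin{theorem}\label{t:exist}
Let $c\in C^1[q,B]$ be positive on $[q,B]$. Then Problem A has a solution.
Every solution has a bounded interval $J$ and is part of an extremal.
\end{theorem}

\Pf For $\theta=\lambda1_{[0,1]}$ we have $x_\theta\ge\lambda\int_0^{1/2}\kappa$
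on $[0,1]$. So $x_\theta$ has a crossing when $\lambda$ is large, and
$\cali<\infty$. By \eqref{e:limit}, a crossing of finite cost has bounded $J$.
Moreover $\int_Jx\ge|J|\min c$, so by Lemma \ref{l:bounds}(a) the lengths $|J|$
are bounded along a minimizing sequence. Shift each crossing to start at time
$0$ and apply Lemma \ref{l:bounds}(c). The limit has cost at most $\cali$ and
drives a solution from $q$ to $B$. This proves existence.

Let $(x,b)$ be any solution, with $J=(0,T)$. The zero input has no crossing, so
$I(x)>0$ by Lemma \ref{l:tilt} with $\theta=0$. Let
$e(t)=\exp(-\int_t^Tc'(b))$ on $J$, and $e=0$ elsewhere. Consider the solution
that starts from $q$ at time $0$ and is driven by $x+\epsilon\eta$. Its value at
$T$ is $B+\epsilon\int e\eta+o(\epsilon)$. It follows that
\begin{equation}\label{e:half}
I(\tilde x)<I(x)\quad\Longrightarrow\quad\int e\tilde x\le\int ex ,
\end{equation}
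for otherwise $x+\epsilon(\tilde x-x)$ would have a crossing and a smaller cost.

Put $g(\lambda)=\Lambda(\lambda e)$. By \eqref{e:L1}, $g''(\lambda)\ge g''(0)>0$
for $\lambda\ge0$. Hence $I(x_{\lambda e})=\lambda g'(\lambda)-g(\lambda)$
increases strictly and continuously from $0$ to $\infty$. Choose $\lambda>0$ so
that it equals $I(x)$, and set $\theta=\lambda e$. Applying \eqref{e:half} to
$x_{\lambda'e}$ with $\lambda'\uparrow\lambda$ gives
$\int\theta x_\theta\le\int\theta x$. Therefore
\[
I(x)\ge\int\theta x-\Lambda(\theta)\ge\int\theta x_\theta-\Lambda(\theta)
=I(x_\theta)=I(x),
\]
and $x=x_\theta$ by Lemma \ref{l:tilt}. Thus $b$ is $C^1$ on $[0,T]$, and
$b'\geq0$ at both ends. If $b'(T)>0$, the solution continued past $T$ exceeds
$B$. If $b'(0)>0$, the solution continued before $0$ goes below $q$. In either
case continuous dependence shows that the cheaper input $(1-\epsilon)x$ has a
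crossing, which is impossible. So $b'(0)=b'(T)=0$.
\EndPf

\section{A conservation law: increasing buffer}\label{s:shape}
Let $\theta\in\TT$ be nonnegative and vanish outside $J$. Define measures on
$\{s<u\}$ by
\[
dw_k=e^{a_k\Theta(s,u)}\,\theta(s)\theta(u)\,ds\,du ,
\]
so that $\Lambda(\theta)=\sum_k\iint\kappa_k(u-s)\,dw_k$. Put
\begin{equation}\label{e:Edef}
E(t)=\sum_k\iint_{s<t<u}|\kappa_k'(u-s)|\,dw_k=\sum_k\int E_{k,L}(t)\,\nu_k(dL),
\end{equation}
where $E_{k,L}(t)=w_k\{s<t<u<s+L\}$. Thus $E(t)$ is the rate at which
$\Lambda(\theta)$ falls when a gap is opened in $\theta$ at time $t$. We have
\begin{equation}\label{e:Ebound}
E_{k,L}(t)\le e^{\bar a\|\theta\|_1}\,\Theta(t-L,t)\,\Theta(t,t+L)
\le e^{\bar a\|\theta\|_1}\min(\|\theta\|_1,L\|\theta\|_\infty)^2 .
\end{equation}
By dominated convergence, $E$ is finite and tends to $0$ at both ends of $J$.

\begin{lemma}\label{l:energy}
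Every extremal satisfies
\begin{equation}\label{e:energy}
\theta(t)\,b'(t)=E(t),\qquad t\in J .
\end{equation}
In particular $b'>0$ on $J$. If $t_+$ is finite, then $x(t_+)=c(B)$ and
$x(t)<c(B)$ for $t>t_+$. If $t_-$ is finite, then $x(t_-)=c(q)$ and
$x(t)<c(q)$ for $t<t_-$.
\end{lemma}

\Pf Fix $k$ and $L$, and write $y(s)=\Theta(s,s+L)$. Integrating first in $u$,
\[
E_{k,L}(t)=\int_{t-L}^t\theta(s)\,\psi_k'(y(s))\,ds-\psi_k(y(t-L)).
\]
This function and $x_{k,L}$ are Lipschitz, and almost everywhere
\[
E_{k,L}'(t)=\theta(t)\bigl[\psi_k'(y(t))-\psi_k'(y(t-L))\bigr]
=\theta(t)\,x_{k,L}'(t).
\]
Integrate by parts over $[s,t]\subset J$, then integrate against $\nu_k$ and
sum over $k$. This is justified by \eqref{e:xbound} and \eqref{e:Ebound}, and
gives
\[
E(t)-E(s)=\bigl[\theta x\bigr]_s^t-\int_s^t\theta'x .
\]
By \eqref{e:ode} and \eqref{e:EL},
$\theta'x=c'(b)\theta\,(b'+c(b))=(\theta c(b))'$. So $\theta b'-E$ is constant
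on $J$. Both terms vanish at the ends, which proves \eqref{e:energy}. Since
$\kappa'<0$ near $0$ and $\theta>0$ on $J$, we have $E>0$ on $J$.

At a finite end $\theta$ has a positive limit, so $b'$ vanishes there. For
$t>t_+$ we have $x_{k,L}'(t)=-\psi_k'(y(t-L))\le0$, with strict inequality when
$t<t_++L$. Hence $x(t)<x(t_+)=c(B)$. The argument at $t_-$ is symmetric.
\EndPf

\section{Uniqueness}\label{s:unique}
Long memory enters through the following inequality. Think of $r$ as the factor
by which the speed of a path is multiplied.

\begin{lemma}\label{l:key}
Assume {\rm [B]}. If $r>0$, and both $r$ and $1/r$ are integrable on $(s,u)$,
then
\begin{equation}\label{e:key}
\kappa_k\Bigl(\int_s^u\frac{dt}{r(t)}\Bigr)\le
\kappa_k(u-s)+|\kappa_k'(u-s)|\int_s^u(r(t)-1)\,dt .
\end{equation}
\end{lemma}

\Pf Let $d=u-s$, and let $h$ be the mean of $r$ on $(s,u)$. By the
Cauchy--Schwarz inequality $\int_s^u1/r\ge d/h$, so the left side is at most
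$\kappa_k(d/h)$. The concave function $f(t)=t\kappa_k(t)$ satisfies
\begin{equation}\label{e:tangent}
f(d/h)\le f(d)+f'(d)\,(d/h-d).
\end{equation}
Multiplying by $h/d$ gives $\kappa_k(d/h)\le\kappa_k(d)+d\,|\kappa_k'(d)|(h-1)$.
\EndPf

By Lemma \ref{l:energy}, the level can serve as the clock along an extremal.
Define its speed $v$ and its weight $\varphi$ on $(q,B)$ by
\begin{equation}\label{e:vphi}
v(b(t))=b'(t),\qquad \varphi(b(t))\,b'(t)=\theta(t).
\end{equation}
Both are positive and continuous, $v$ is bounded, and $\int\varphi=\int\theta$.
By Lemma \ref{l:tilt},
\begin{equation}\label{e:value}
I(x)=\int_q^B\varphi\,(v+c)\,dy-\Lambda(\theta).
\end{equation}
We now compare an extremal with an arbitrary crossing, which may even belong to
another drain.

\begin{theorem}\label{t:compare}
Assume {\rm [B]}, and let $c$ and $\tilde c$ satisfy {\rm [A]}. Let
$(x,b,\theta)$ be an extremal for $c$, and let $\tilde b$ be a crossing for
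$\tilde x$ with drain $\tilde c$. Then
\begin{equation}\label{e:compare}
I(\tilde x)\ge I(x)+\int_q^B\varphi\,(\tilde c-c)\,dy .
\end{equation}
If $\tilde c=c$ and equality holds, then $(\tilde x,\tilde b)$ is a time shift
of $(x,b)$.
\end{theorem}

\Pf We may assume $I(\tilde x)<\infty$.

{\em Step 1: the speed of the competitor.}
Let $\sigma(y)$ be the first time $\tilde b$ reaches $y\in(q,B)$, and let
$m(t)=\sup_{s\le t}\tilde b(s)$. The function $m$ is nondecreasing and locally
absolutely continuous. For almost every $t$ with $m'(t)>0$ we have
$t=\sigma(m(t))$, $m(t)=\tilde b(t)$ and $m'(t)=\tilde b'(t)$. The substitution
$y=m(t)$ therefore gives
\begin{equation}\label{e:subst}
\int g(t)\,m'(t)\,dt=\int_q^Bg(\sigma(y))\,dy
\end{equation}
for every Borel function $g\ge0$. Fix a Borel version of $m'$ and put
$\tilde v(y)=m'(\sigma(y))$. By \eqref{e:subst}, for almost every $y$ we have
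$\tilde v(y)>0$ and $\tilde x(\sigma(y))=\tilde v(y)+\tilde c(y)$. Also, for
$y<z$,
\begin{equation}\label{e:times}
\int_y^z\frac1{\tilde v}\le\sigma(z)-\sigma(y),\qquad
\int_y^z\tilde v=\int_{\sigma(y)}^{\sigma(z)}(m')^2<\infty .
\end{equation}
The last bound uses Lemma \ref{l:bounds}(b). Put $r(t)=\tilde v(b(t))/b'(t)$
for $t\in J$. Then $r$ and $1/r$ are locally integrable on $J$. For $s<u$ in
$J$ we have $\int_s^u1/r=\int_{b(s)}^{b(u)}1/\tilde v$. So \eqref{e:times} and
Lemma \ref{l:key} show that
\[
D_k(s,u)=\kappa_k(u-s)+|\kappa_k'(u-s)|\int_s^u(r-1)
-\kappa_k\bigl(\sigma(b(u))-\sigma(b(s))\bigr)
\]
is nonnegative.

{\em Step 2: transporting the tilt.}
Let $Y\subset(q,B)$ be a compact interval, and put $J_Y=b^{-1}(Y)$. Define
$\tilde\theta=\varphi(m)\,m'\,1_{\{m\in Y\}}$. It is nonnegative, square
integrable and compactly supported. By \eqref{e:subst} and \eqref{e:L2},
\[
\int\tilde\theta\tilde x=\int_Y\varphi\,(\tilde v+\tilde c),\qquad
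\Lambda(\tilde\theta)=\sum_k\iint_{J_Y^2}
\kappa_k\bigl(\sigma(b(u))-\sigma(b(s))\bigr)\,dw_k .
\]
Here the $w_k$ are the measures built from $\theta$. The exponential factors
agree because $\theta$ and $\tilde\theta$ put the same mass between any two
levels in $Y$.

Let $r_Y$ equal $r$ on $J_Y$ and $1$ elsewhere. Integrate the right side of
\eqref{e:key}, with $r_Y$ in place of $r$, against $w_k$ and sum over $k$. By
Fubini's theorem and the conservation law \eqref{e:energy}, the result is
\[
\Lambda(\theta)+\int_{J_Y}E\,(r-1)\,dt=\Lambda(\theta)+\int_Y\varphi\,(\tilde v-v)\,dy .
\]
By Lemma \ref{l:key} the integrand is nonnegative for every pair $(s,u)$.
Discarding the pairs outside $J_Y^2$ gives
\[
\Lambda(\theta)+\int_Y\varphi\,(\tilde v-v)\ge
\Lambda(\tilde\theta)+\sum_k\iint_{J_Y^2}D_k\,dw_k .
\]
Using $\min(\tilde\theta,N)$ in \eqref{e:I} and letting $N\to\infty$, we obtain
\[
I(\tilde x)\ge\int\tilde\theta\tilde x-\Lambda(\tilde\theta)\ge
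\int_Y\varphi\,(v+\tilde c)-\Lambda(\theta)+\sum_k\iint_{J_Y^2}D_k\,dw_k .
\]
Let $Y$ increase to $(q,B)$. By \eqref{e:value},
\begin{equation}\label{e:defect}
I(\tilde x)\ge I(x)+\int_q^B\varphi\,(\tilde c-c)+\sum_k\iint D_k\,dw_k ,
\end{equation}
which proves \eqref{e:compare}.

{\em Step 3: equality.}
Suppose $\tilde c=c$ and $I(\tilde x)=I(x)$. Choose $k$ with $\nu_k\ne0$. The
function $f(t)=t\kappa_k(t)$ is concave and nonnegative on $(0,\infty)$, hence
nondecreasing. So $\kappa_k$ is positive everywhere. Being convex with limit
$0$, it is strictly decreasing.

By \eqref{e:defect}, $D_k(s,u)=0$ for almost all $s<u$ in $J$. For these pairs
every inequality used to show $D_k\ge0$ is an equality. Equality in
Cauchy--Schwarz forces $r$ to equal a constant $h$ almost everywhere. If
$h\ne1$, equality in \eqref{e:tangent} makes $f$ affine between $d$ and $d/h$
for almost every small $d$. Then $f$ is affine on an interval $(0,d_0)$, and
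$\kappa_k(t)=\alpha/t+\alpha'$ there. Integrability at $0$ gives $\alpha=0$,
which contradicts strict decrease. Hence $r=1$.

Equality in the first part of \eqref{e:times} now gives
$\sigma(b(u))-\sigma(b(s))=u-s$ for almost all pairs, and by monotonicity for
all pairs. After a time shift, $\sigma(b(t))=t$, that is, $\tilde b=b$ on $J$.
The two crossings have the same interval, since both take their values in
$(q,B)$. Thus $\tilde x=x$ on $J$, and
$\int\theta\tilde x-\Lambda(\theta)=I(x)=I(\tilde x)$. By Lemma \ref{l:tilt},
$\tilde x=x_\theta=x$ on all of $\R$.
\EndPf

\noindent{\bf Proof of Theorem \ref{t:main}}:
By Theorem \ref{t:compare}, any extremal solves Problem A, and every solution is
a shift of it. The pair $(x,b)$ also determines $\theta$. Indeed,
\eqref{e:EL} fixes $\theta$ up to a factor $\lambda>0$, and $x_{\lambda\theta}$
is strictly increasing in $\lambda$ on $J$. In view of Lemma \ref{l:energy}, it
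remains to produce one extremal.

For $0<\epsilon\le1$, Theorem \ref{t:exist} gives an extremal
$(x_\epsilon,b_\epsilon,\theta_\epsilon)$ for the drain $c+\epsilon$, on a
bounded interval $J_\epsilon$. Apply \eqref{e:compare} to it, first with
$\tilde c=c+2$ and then with $\tilde c=c$. With $M=\cali(c+2)$ we get
\begin{equation}\label{e:approx}
I(x_\epsilon)+\int\theta_\epsilon\le M,\qquad I(x_\epsilon)\le\cali(c)+\epsilon M .
\end{equation}
Since $\int_{J_\epsilon}x_\epsilon\ge B-q$, Lemma \ref{l:bounds}(a) bounds
$|J_\epsilon|$ from below. Together with \eqref{e:approx} and
$|\theta_\epsilon'|\le\|c'\|_\infty\theta_\epsilon$, this bounds
$\theta_\epsilon$ uniformly. By \eqref{e:xbound}, the $x_\epsilon$ are
uniformly bounded, so the $b_\epsilon$ are uniformly Lipschitz.

Shift time so that $b_\epsilon(0)=y_0=(q+B)/2$. Along a sequence
$\epsilon\to0$, the intervals $J_\epsilon$ converge to an open interval
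$J\ni0$, and $b_\epsilon\to b$ and $\theta_\epsilon\to\theta$ locally uniformly
on $J$. Set $\theta=0$ outside $J$. Then $\theta\in\TT$, and
$\theta_\epsilon\to\theta$ boundedly and almost everywhere. By
\eqref{e:xbound}, \eqref{e:Ebound} and dominated convergence,
$x_\epsilon\to x_\theta$ and $E_\epsilon\to E$ pointwise. Hence on $J$
\[
b'=x_\theta-c(b),\qquad\theta'=c'(b)\theta,\qquad\theta b'=E .
\]
Since $x_\epsilon(0)\ge c(y_0)>0$, the function $\theta$ is not identically
zero. So $\theta>0$ and $b'>0$ on $J$, and $\theta b'=E\to0$ at the ends. At a
finite end of $J$, the uniform Lipschitz bound shows that $b$ has the limit
required in \eqref{e:ode}. At an infinite end this follows from
\eqref{e:limit} and [A]. Thus $(x_\theta,b,\theta)$ is an extremal.
\EndPf

The same argument gives the formula that replaces \eqref{e:bd}. For a bounded,
continuous $v>0$ and an integrable $\varphi\ge0$ on $(q,B)$, put
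\[
S(v,\varphi)=\int_q^B\varphi\,(v+c)-\sum_k\iint_{q<y<z<B}
\kappa_k\Bigl(\int_y^z\frac1v\Bigr)\,e^{a_k\int_y^z\varphi}\,
\varphi(y)\varphi(z)\,dy\,dz .
\]

\begin{cor}\label{c:minmax}
Under Assumption \ref{a:main}, $S$ is convex in $v$ and concave in $\varphi$,
and
\begin{equation}\label{e:minmax}
\cali(c)=\min_v\sup_\varphi S(v,\varphi)=\max_\varphi\inf_vS(v,\varphi).
\end{equation}
Moreover, $\cali(c)$ is convex on the set of drains satisfying {\rm [A]}.
\end{cor}

\Pf The quantity $(\int_y^z1/v)^{-1}=\min\{\int_y^zg^2v:\int_y^zg=1\}$ is
concave in $v$. By [B], $h\mapsto\kappa_k(1/h)$ is concave and nondecreasing.
This gives convexity in $v$. For fixed $v$, the subtracted term is
$\Lambda(\theta)$, where $\theta$ depends linearly on $\varphi$ through
\eqref{e:vphi}. This gives concavity in $\varphi$.

Let $(v^*,\varphi^*)$ belong to the extremal $(x,b,\theta)$. Then
$S(v^*,\varphi^*)=\cali$ by \eqref{e:value}. Using truncations of
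$\varphi(b)b'$ in \eqref{e:I} gives $S(v^*,\varphi)\le\cali$. Integrating
\eqref{e:key} with $r=v(b)/b'$ against $w_k$, and using \eqref{e:energy}, gives
$S(v,\varphi^*)\ge\cali$. So $(v^*,\varphi^*)$ is a saddle point. Finally,
\eqref{e:compare} provides a supporting affine functional for $\cali$ at every
$c$.
\EndPf

\section{Stochastic buffer model}\label{s:buffer}
Let $A_n$ be the average of $n$ independent copies of $A$. The buffer content
solves \eqref{e:intro} with reflection at $0$. We assume that the buffer is
stable, with resting level $q\ge0$.

\begin{assumption}\label{a:stable}
The drain $c$ is $C^1$ on $[0,\infty)$ with bounded derivative. It is negative
on $[0,q)$ and positive on $(q,\infty)$, and $\liminf_{y\to\infty}c(y)>0$.
\end{assumption}
The steady state $b_n(t)$ is the increasing limit, as $T\to\infty$, of the
solution started empty at time $-T$. We shall see that it is finite. Let
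$B>q$. Since $c(B)>0$, \eqref{e:limit} shows that the optimal crossing ends at
a finite time, which we take to be $0$.

\begin{theorem}\label{t:prob}
Suppose Assumptions \ref{a:main} {\rm [B]} and \ref{a:stable} hold. Let $B>q$,
and let $(x,b)$ be the solution of Problem A with $J=(t_-,0)$. Then
\begin{equation}\label{e:rate}
\lim_{n\to\infty}\frac1n\log\P(b_n(0)\ge B)=-\cali .
\end{equation}
For every $T<\infty$, $s\in J$ and $\eta>0$,
\[
\lim_{n\to\infty}\P\Bigl(\sup_{|t|\le T}\Bigl|A_n(t)-\int_0^tx\Bigr|
+\sup_{s\le t\le0}|b_n(t)-b(t)|<\eta~\Big|~b_n(0)\ge B\Bigr)=1 .
\]
\end{theorem}

The proof needs two facts about the input.

\begin{lemma}\label{l:ldp}
\begin{enumerate}\item[]
\item[(a)] The processes $A_n$ satisfy a large deviations principle in $C(\R)$,
with the locally uniform topology. The rate function is good. It equals $I(f')$
if $f$ is locally absolutely continuous with $f(0)=0$, and is infinite
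otherwise.
\item[(b)] $A(-u)/u\to0$ almost surely as $u\to\infty$. For all $\delta,M>0$
there is a $T$ such that
$\P(\sup_{u\ge T}|A_n(-u)|/u\ge\delta)\le e^{-nM}$ for all $n$.
\end{enumerate}
\end{lemma}

\Pf The supremum of $|A|$ on a bounded interval has all exponential moments.
For the Gaussian stream this is Fernique's theorem. For the other streams, the
number of sessions that meet the interval is Poisson with finite mean.

Cram\'er's theorem in a separable Banach space \cite[\S 3.3]{DS} states that
under this moment condition the empirical means satisfy a large deviations
principle. Its rate function is good, and is the Legendre transform of the
logarithmic moment generating function. We apply it in $C[-T,T]$ and pass to
$C(\R)$ by the Dawson--G\"artner theorem \cite[Thm.\ 4.6.1]{DZ}. After an
integration by parts, the rate at an $f$ with $f(0)=0$ is the supremum of
$\int\theta\,df-\Lambda(\theta)$ over compactly supported $\theta$ of bounded
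variation. If it is finite, then $f$ is locally absolutely continuous, by the
estimate in Lemma \ref{l:bounds} applied to signed indicators of finite unions
of intervals. Bounded almost everywhere approximation of $\theta$ then
identifies the rate with \eqref{e:I}. This proves (a).

Let $W_j$ be the oscillation of $A$ on $[-j,1-j]$. The $W_j$ are stationary and
have all exponential moments. The variance of $A(-u)/u$ is at most
$2u^{-1}\int_0^u\kappa$, which tends to $0$. So Birkhoff's theorem and
$W_j/j\to0$ show that $Z_T=\sup_{u\ge T}|A(-u)|/u$ tends to $0$ almost surely.
By Jensen's inequality,
\[
e^{\lambda Z_1}\le\sup_N\frac1N\sum_{j=1}^Ne^{2\lambda W_j}\qquad(\lambda>0).
\]
The right side is integrable, by the $L^2$ maximal ergodic inequality. Hence
$\E e^{\lambda Z_T}\to1$. The supremum in (b) is at most the average of $n$
independent copies of $Z_T$. Take $\lambda=(M+1)/\delta$, choose $T$ with
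$\E e^{\lambda Z_T}\le e$, and apply Chernoff's bound.
\EndPf

\noindent{\bf Proof of Theorem \ref{t:prob}}:
For $0<\epsilon<B-q$ put $\delta_\epsilon=\inf_{y\ge q+\epsilon}c(y)>0$. At time
$t$, a solution that was started empty is at most
\[
q+\epsilon+\sup_{u\le t}\bigl(A_n(t)-A_n(u)-\delta_\epsilon(t-u)\bigr).
\]
This is finite by Lemma \ref{l:ldp}(b). So $b_n$ is a finite stationary
solution. Call a solution {\em free\/} if it is not reflected.

{\em Lower bound.}
Take the extremal $x_\epsilon$ for $c+\epsilon$ from \eqref{e:approx}, shifted
so that its interval is $(t_\epsilon,0)$. With the drain $c$, the free solution
driven by $x_\epsilon$ from $q$ at time $t_\epsilon$ exceeds $B$ at time $0$.
The same is true from a level slightly below $q$. Now $x_\epsilon\ge0$, and
$c<0$ on $[0,q)$. So for some $T$, the free solution started from $0$ at time
$-T$ exceeds $B$ at time $0$. (If $q=0$, take $-T=t_\epsilon$.) This is an open
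condition on the cumulative input, and $b_n$ dominates that free solution. By
Lemma \ref{l:ldp}(a) and \eqref{e:approx}, the lower limit in \eqref{e:rate} is
at least $-\cali-\epsilon M$. Let $\epsilon\to0$.

{\em Upper bound.}
Suppose $b_n(0)\ge B$, and let $-\tau$ be the last time before $0$ at which
$b_n=q+\epsilon$. Then $\tau$ is almost surely finite. Otherwise we would have
$b_n(-u)\ge\delta_\epsilon u+A_n(-u)\to\infty$, which has probability zero by
stationarity. Moreover $-A_n(-\tau)\ge\delta_\epsilon\tau$. By Lemma
\ref{l:ldp}(b), the event $\{b_n(0)\ge B,\ \tau>T\}$ has an arbitrarily large
decay rate when $T$ is large.

Let $C_{\epsilon,T}$ be the set of $f$ for which the free solution with value
$B$ at time $0$ meets $q+\epsilon$ during $[-T,0]$. It is closed. By
comparison, it contains $A_n$ when $b_n(0)\geq B$ and $\tau\le T$. Put
$C_\epsilon=\bigcup_TC_{\epsilon,T}$. For every closed set $G\subset C(\R)$ we
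obtain
\begin{equation}\label{e:upper}
\limsup_{n\to\infty}\frac1n\log\P(b_n(0)\ge B,\ A_n\in G)
\le-\inf_{f\in C_\epsilon\cap G}I(f').
\end{equation}

We claim that if $\epsilon_j\to0$, $f_j\in C_{\epsilon_j}$, $f_j(0)=0$ and
$\limsup I(f_j')\le\cali$, then $f_j$ converges to $f^*(t)=\int_0^tx$. Let
$\hat x$ be a subsequential limit of the $f_j'$ as in Lemma \ref{l:bounds}(c).
Let $\hat b$ be the free solution driven by $\hat x$ with $\hat b(0)=B$. For
fixed $\epsilon$ and large $j$, Lemma \ref{l:bounds}(a) bounds the time that the
$j$th solution needs to go back from $B$ to $q+\epsilon$. Hence
$\inf_{t<0}\hat b(t)\le q$.

Either $\hat b$ equals $q$ at some negative time, or
$\liminf_{t\to-\infty}\hat b(t)=q$. In the second case, for each $\epsilon$,
\[
\hat b(t)\le q+\epsilon+\sup_{u\le t}\int_u^t(\hat x-\delta_\epsilon),
\]
and Lemma \ref{l:bounds}(b) gives $\hat b(t)\to q$ as $t\to-\infty$. In both
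cases $\hat b$ contains a crossing that ends at some $t_+\le0$. Since
$I(\hat x)\le\cali$, Theorem \ref{t:main} shows that this crossing, with
$\hat x$, is a shift of the optimal pair. By Lemma \ref{l:energy},
$\hat x<c(B)$ after $t_+$, and so $\hat b<B$ after $t_+$. Therefore $t_+=0$ and
$\hat x=x$, as claimed.

By the claim and lower semicontinuity, the limit as $\epsilon\to0$ of the
infimum in \eqref{e:upper} is at least $\cali$. It is strictly larger when
$f^*\notin G$. This proves \eqref{e:rate}, and shows that $A_n\to f^*$ in
conditional probability.

{\em The buffer path.}
For $B'>B$, the optimal crossing to $B'$ passes $B$ with positive speed. So its
initial part is not optimal for $B$, and its cost exceeds $\cali$. By
\eqref{e:rate} for $B$ and $B'$, we have $b_n(0)\to B$ in conditional
probability. Solve the free equation backward from $b_n(0)$ with input $A_n$.
This solution converges to $b$ uniformly on $[s,0]$, where $b$ is bounded away
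from $0$. It coincides with $b_n$ as long as it stays positive.
\EndPf

\section{Short memory: failure of uniqueness}\label{s:short}
We now drop Assumption \ref{a:main} [B], and write $\kappa(0)$ for
$\kappa(0+)$.

\begin{theorem}\label{t:short}
Suppose that $\kappa(0)<\infty$, that $\kappa(t)>0$ for all $t$, and that
$\kappa(t)=O(t^{-\beta})$ as $t\to\infty$ for some $\beta>1$. Then there are
$B>0$ and a smooth, strictly positive drain $c$ for which Problem A with $q=0$
has two solutions of different durations.
\end{theorem}

The drain will be about $1$ in thin layers at $0$ and at $B$, and almost zero
between them. The buffer can pass both layers in one burst of input, or it can
wait between two nearly independent bursts. We show that one intermediate
duration is never optimal, so the optimal path must jump from the first kind to
the second as $B$ grows.
\medskip

\Pf Since $\kappa(0)<\infty$, formulas \eqref{e:L1} and \eqref{e:tilt} extend
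to finite positive measures $\mu$ of compact support, with $\mu([s,s+L])$ in
place of $\Theta(s,s+L)$. The function $x_\mu$ is continuous, and it is positive
everywhere if $\mu\ne0$. Mollifying $\mu$ does not increase $\Lambda$, by
Jensen's inequality. So for continuous $x$,
\begin{equation}\label{e:mu}
I(x)\ge\int x\,d\mu-\Lambda(\mu).
\end{equation}
By convexity, equality holds for $x=x_\mu$. Also $x_{h\mu}\ge hx_\mu$ for
$h\ge1$, and $I(x_{h\mu})$ is continuous in $h$.

{\em Step 1: a reduced problem.}
With $\mu=p(\delta_0+\delta_T)+\lambda1_{[0,T]}\,dt$, define
\[
F(T,B)=\sup_{p,\lambda\ge0}\bigl\{2p+\lambda B-\Lambda(\mu)\bigr\}.
\]
For $y_1,y_2,y_3\ge0$ consider
\[
\psi_k(y_1+y_2+y_3)-\psi_k(y_1)-\psi_k(y_2)-y_3\bigl(\psi_k'(y_1)+\psi_k'(y_2)\bigr).
\]
This is a power series with nonnegative coefficients. It begins with
$y_1y_2+y_3^2/2$, and each term is divisible by $y_1y_2$ or by $y_3^2$. Apply
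this to the three parts of $\mu$ in \eqref{e:L1}. Put
\[
\Lambda_1(p)=\sum_k\kappa_k(0)\psi_k(p),\quad
m_T(p)=\sum_k\psi_k'(p)\int_0^T\kappa_k,\quad
V(T)=2\int_0^T(T-t)\kappa(t)\,dt .
\]
We obtain $\Lambda(\mu)=2\Lambda_1(p)+2\lambda m_T(p)+R$, where
\begin{equation}\label{e:R}
p^2\kappa(T)+\tfrac12\lambda^2V(T)\le R\le C\bigl(\kappa(T)+\lambda^2V(T)\bigr).
\end{equation}
The upper bound holds when $p$ and $\lambda T$ are bounded. Here and below, $C$
does not depend on $T$. The ratio $V(T)/T$ has a finite positive limit as
$T\to\infty$. By \eqref{e:R} the supremum defining $F$ is attained. As a
function of $B$, $F$ is finite, convex and nondecreasing, hence continuous.

Define $p_*>0$ by $\Lambda_1'(p_*)=1$, and put
\[
F_\infty=2\bigl(p_*-\Lambda_1(p_*)\bigr),\qquad B_*=2m_\infty(p_*).
\]
We need three properties of $F$.

(i) {\em If $B>B_*$, then $F(T,B)>F_\infty$ for all large $T$.}
Take $p=p_*$ and $\lambda=\rho/T$ with $0<\rho\le1$. By \eqref{e:R},
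\[
F(T,B)-F_\infty\ge\frac{\rho(B-B_*)-C\rho^2}{T}-C\kappa(T).
\]
Choose $\rho$ small, and use $T\kappa(T)\to0$.

(ii) {\em For each $B$, $\limsup_{T\to\infty}F(T,B)\le F_\infty$.}
Use the lower bound in \eqref{e:R} and maximize over $\lambda$. Since
$\Lambda_1''\ge\kappa(0)$ on $[0,\infty)$,
\begin{equation}\label{e:Fup}
F(T,B)-F_\infty\le\sup_{p\ge0}\Bigl\{-\kappa(0)(p-p_*)^2-p^2\kappa(T)
+\frac{(B-2m_T(p))_+^2}{2V(T)}\Bigr\}.
\end{equation}
The right side is at most $B^2/(2V(T))$.

(iii) {\em There is a $T_0$ with $F(T_0,B_*)<F_\infty$.}
Put $g(T)=\int_T^\infty\kappa>0$. We have
$(B_*-2m_T(p))_+\le C(|p-p_*|+g(T))$ and $p^2\ge p_*^2/2-(p-p_*)^2$. So for
large $T$, \eqref{e:Fup} gives
\[
F(T,B_*)-F_\infty\le-\tfrac12p_*^2\,\kappa(T)+C\,g(T)^2/T .
\]
If the right side were nonnegative for all large $T$, then $(1/g)'\le C/T$, and
so $g(T)\ge1/(C\log T)$. This contradicts $g(T)=O(T^{1-\beta})$.

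We now fix the constants. By (iii), choose $B_0>B_*$ with
$F(T_0,B_0)<F_\infty$. By (i), choose $T_1$ with $F(T,B_0)>F_\infty$ for all
$T\ge T_1$, and put $F_1=F(T_1,B_0)$. Taking $p=0$ and $\lambda=1$, choose
$B_1>B_0$ with $F(T,B_1)\ge F_1$ for all $T\le T_1$. By (ii), choose $T_2$ with
$F(T_2,B_1)<F_1$.

{\em Step 2: the drains.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$. For $B\in[B_0,B_1]$ and $0<\epsilon<B_0/2$ put
\[
c_B(y)=\epsilon+\chi(y/\epsilon)+\chi\bigl((B-y)/\epsilon\bigr).
\]
Let $\cali_B$ be the minimal cost on $[0,B]$. By Theorem \ref{t:exist} and
Lemma \ref{l:energy}, a solution with $J=(0,T)$ has continuous $x$, with
$x(0)\geq1$, $x(T)\ge1$ and $\int_0^Tx\ge B$. So by \eqref{e:mu},
\begin{equation}\label{e:dur}
\cali_B\ge F(T,B)\quad\text{whenever some solution has duration }T .
\end{equation}

For an upper bound, let $(T,\bar B)$ be $(T_0,B_0)$ or $(T_2,B_1)$, and let
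$\mu$ attain $F(T,\bar B)$. The first order conditions and the symmetry of
$\mu$ give
\[
x_\mu(0)=x_\mu(T)\ge1,\qquad\int_0^Tx_\mu\ge\bar B,\qquad I(x_\mu)=F(T,\bar B).
\]
Let $x=x_{h\mu}$ with $h>1$ close to $1$. Choose $\tau>0$ with $x\ge1+2\tau$ on
$[-\tau,0]$ and on $[T,T+\tau]$. Take $\epsilon$ smaller than $\tau$, $\tau^2$,
$\min_{[0,T]}x$ and $(h-1)\bar B/T$.

For $B\in[B_0,\bar B]$, start the solution from $0$ at time $-\tau$. Since
$c_B\le1+\epsilon$, it is above $\epsilon$ at time $0$. During $[0,T]$ its speed
is $x-\epsilon>0$ whenever it lies in $[\epsilon,B-\epsilon]$. So it is at
least $B-\epsilon$ at time $T$, and at least $B$ at time $T+\tau$. Thus
$\cali_B\le I(x)$. We can therefore fix $\epsilon$ so that
\[
\cali_{B_0}<F_\infty,\qquad\cali_B<F_1\quad\text{for all }B\in[B_0,B_1].
\]
Compare this with \eqref{e:dur}. No solution for any $B\in[B_0,B_1]$ has
duration $T_1$. Every solution for $B_0$ is shorter than $T_1$, and every
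solution for $B_1$ is longer.

{\em Step 3: the jump.}
First, $\cali_B$ is upper semicontinuous in $B$. Indeed, if $x_\theta$ is
optimal for $B$ and $h>1$, then $x_{h\theta}$ drives the buffer strictly above
$B$. So it has a crossing for all nearby values of $B$, and its cost tends to
$\cali_B$ as $h\downarrow1$.

Next, take buffer sizes converging to $B$, and solutions for them that start at
time $0$. Their durations are bounded, because $c_B\ge\epsilon$. Along a
subsequence the durations tend to some $T$, the inputs converge as in Lemma
\ref{l:bounds}(c) to some $x$ with $I(x)\le\cali_B$, and the crossings converge
to a nondecreasing solution $b$ with $b(0)=0$ and $b(T)=B$. This $b$ contains
an optimal crossing, on some $J\subset(0,T)$. On the rest of $(0,T)$ it equals
$0$ or $B$, so $x$ equals $c_B(0)$ or $c_B(B)$ there. Lemma \ref{l:energy}
excludes this, so $J=(0,T)$.

It follows that the set of $B$ having a solution of duration at most $T_1$ is
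closed. So is the set of $B$ having a solution of duration at least $T_1$. The
two sets are nonempty and cover $[B_0,B_1]$, so they share a point $B$. As the
duration $T_1$ does not occur, this $B$ has two solutions of different
durations.
\EndPf

Theorem \ref{t:short} applies to exponential sessions and to an
Ornstein--Uhlenbeck input rate. For Pareto sessions of index $\gamma$, the
covariance is bounded, positive and of order $t^{1-\gamma}$. Combining Theorems
\ref{t:main} and \ref{t:short} gives the exact threshold.

\begin{cor}\label{c:pareto}
Let the input be one stream of sessions with either of the Pareto laws
\eqref{e:pareto}, where $\gamma>1$. The solution of Problem A is unique up to a
time shift, for all $q<B$ and all drains satisfying {\rm [A]}, if and only if
$\gamma\le2$.
\end{cor}

\end{document}
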